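# Long scenarios in PEGASUS: Tight bounds for average-reward policy search in mixing POMDPs with two actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The PEGASUS method of Ng and Jordan evaluates every policy on the same $m$ random "scenarios." We ask how far their bounds on $m$ can be improved for average reward by making the scenarios long. We consider POMDPs with two actions, rewards in $[0,1]$, and a policy class of VC dimension $d$ in which every policy mixes with half-life $\tau\ge2$. We show that on sufficiently long scenarios no policy can overfit more than $d(\tau+2)$ of them. We also construct a POMDP in which, for large $m$, some policy overfits about $d(\tau-1)$ of them, however long they are and however the simulator is implemented. It follows that $\Theta(d\tau/\epsilon)$ scenarios are necessary and sufficient in the worst case for expected uniform error $\epsilon$, where earlier bounds ask for roughly $d\tau/\epsilon^2$. If the mean over scenarios is replaced by the median, the number is $\Theta(d\tau)$, independently of $\epsilon$. For the mean, we determine the worst-case expected error up to absolute constants for every number and length of scenarios.

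## 1 Introduction

A popular way to search for a good policy in a large Markov decision process (MDP) or partially observable MDP (POMDP) is to fix the simulator's random numbers in advance and then optimize the resulting deterministic objective. This is the PEGASUS method of Ng and Jordan [10], who call each fixed draw of the randomness a *scenario*. Building on Kearns, Mansour and Ng [6], they show that polynomially many scenarios give uniformly good value estimates over a policy class of finite VC dimension. They close by noting that the approach extends to average reward in problems that mix.

For VC dimension $d$ and $m$ scenarios of length $T$, the analysis of [6, 10] bounds the error in the per-step reward by about $\sqrt{dT/m}$. If the mixing time is $\tau$, this suggests stopping each scenario soon after it has mixed, and gives $m\approx d\tau/\epsilon^2$, up to logarithmic factors. Xie, Ma and Xin [15] remove the dependence on the horizon for certain inventory policies, without assuming mixing, and obtain errors of order $1/\sqrt m$.

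There is reason to hope for much more. One long run suffices to evaluate a fixed policy, and the choice between one long run and many short ones is a classical topic in simulation [14]. One run also suffices for uniform convergence over a VC class when the process does not depend on the function being evaluated (Adams and Nobel [1]; see also [13]). One might therefore expect a single long scenario to be enough for PEGASUS.

In this paper, we show that this expectation is false, and that the $1/\epsilon^2$ dependence is nevertheless unnecessary. With two actions and uniform mixing, a policy chosen after seeing the scenarios can keep about $d\tau$ of them from ever mixing, but no more than that. The worst-case error on long scenarios is thus about $d\tau/m$, and taking a median removes it once $m$ exceeds about $2d\tau$. Ng and Jordan stress that the implementation of the simulator can affect performance. Both of these bounds on the number of overfitted scenarios hold for *every* implementation.

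Section 2 gives our notation and mixing assumption. Section 3 defines the estimates and explains the main idea. Section 4 states our results, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

A (PO)MDP has a set $S$ of **states**, an **initial-state distribution** $D$, **actions** $A=\{0,1\}$, **transition probabilities** $P_{sa}$, and a **reward function** $R:S\to[0,1]$. A policy is a map $\pi:S\to A$. In a POMDP it depends on the state only through an observation. We fix a class $\Pi$ of policies with $\mathrm{VC}(\Pi)\le d$, where $d\geq1$. We assume whatever measurability is needed. This is automatic when $S$ and $\Pi$ are countable, as they are in the examples behind Theorems 2 and 4.

Following [10], a **deterministic simulative model** is a function $g:S\times A\times[0,1]^{d_P}\to S$ such that $g(s,a,p)$ has law $P_{sa}$ when $p$ is uniform. A **scenario** is a sequence $\omega=(s_0,p_1,p_2,\dots)$ with independent entries, where $s_0\sim D$ and each $p_t$ is uniform. The trajectory of $\pi$ on $\omega$ is given by $s_{t+1}=g(s_t,\pi(s_t),p_{t+1})$.

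Let $P_\pi^t(s,\cdot)$ be the law of the state after $t$ steps of $\pi$ from $s$.

**Definition.** For a positive integer $\tau$, a POMDP and policy class are **$\tau$-mixing** if

$$\|P^t_\pi(s,\cdot)-P^t_\pi(s',\cdot)\|_{TV}\le 4\cdot2^{-t/\tau}\quad\text{for all }\pi\in\Pi,\ s,s'\in S,\ t\ge0. \tag{1}$$

Up to constants, this is the usual assumption. If every policy is within $1/4$ of stationarity after $\tau$ steps from every state, then (1) holds. Conversely, (1) gives that property after $4\tau$ steps.

Under (1), each policy has an **average reward** $V(\pi)=\lim_t\mathbf E R(s_t)$, which does not depend on $D$. Let $V_T(\pi)=\frac1T\sum_{t<T}\mathbf ER(s_t)$. Since

$$\sum_{t\ge0}\min\{1,4\cdot2^{-t/\tau}\}\le4\tau, \tag{2}$$

we have, for every initial distribution,

$$|V_T(\pi)-V(\pi)|\le4\tau/T. \tag{3}$$

We write $K=\lceil T/\tau\rceil$, so that $1/K\le\tau/T\le2/K$ when $T\ge\tau$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

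## 3 Policy search with long scenarios

Let $F_\pi(\omega)=\frac1T\sum_{t<T}R(s_t)$ be the reward per step of $\pi$ on $\omega$. Given independent scenarios $\omega_1,\dots,\omega_m$, PEGASUS maximizes

$$\hat V(\pi)=\frac1m\sum_{i=1}^mF_\pi(\omega_i).$$

We also consider maximizing

$$\tilde V(\pi)=\operatorname{median}\{F_\pi(\omega_1),\dots,F_\pi(\omega_m)\}.$$

This is the familiar median-of-means estimate (see [9]), with one block per scenario.

Say that two policies **split** on $\omega$ if their first $T$ actions on $\omega$ are not all the same. If they do not split, they earn identical rewards. Let $\rho(\pi,\pi')$ be the probability that they split on a random scenario. This is a pseudo-metric on $\Pi$.

Our upper bounds rest on the observation that mixing makes $\Pi$ low-dimensional in this metric. To determine a policy's behavior up to probability $\eta$, it is enough to know how it acts on a trajectory tree of depth about $\tau\log_2(K/\eta)$. As a result, $\Pi$ has an $\eta$-cover of size about $(K/\eta)^{d\tau}$. This is only polynomial in $T$, so every policy in the cover is evaluated accurately on every long scenario. For some policy to split from its representative on $r$ scenarios has probability roughly $\eta^{r}$ times the size of the cover. Once $r$ exceeds about $d\tau$, we can make this negligible by taking $\eta$ small.

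## 4 Main theoretical results

### 4.1 The case of arbitrarily long scenarios

We first fix $m$ and let $T$ grow.

**Theorem 1** *Let a $\tau$-mixing POMDP with two actions and $\mathrm{VC}(\Pi)\le d$ be given, together with any deterministic simulative model. Fix $m$. With probability one, for all sufficiently large $T$, every $\pi\in\Pi$ satisfies*

$$|F_\pi(\omega_i)-V(\pi)|\le C_{d,\tau}\sqrt{(\log T)/T}$$

*for all but at most $d(\tau+2)$ indices $i$. Here $C_{d,\tau}$ depends only on $d$ and $\tau$. In particular, almost surely,*

$$\limsup_{T\to\infty}\ \sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\frac{d(\tau+2)}m,$$

*and if $m>2d(\tau+2)$, then $\sup_\pi|\tilde V(\pi)-V(\pi)|\to0$.*

The exceptional scenarios may depend on the policy, so they cannot be discarded in advance. The proof is in Appendix B.

### 4.2 Long scenarios are insufficient for uniform convergence

The exceptional scenarios really occur, and Theorem 1 counts them almost exactly.

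**Theorem 2** *Let $d\ge1$, $\tau\ge2$ and $k=d(\tau-1)$. There is a $\tau$-mixing POMDP with two actions, countably many states, $\mathrm{VC}(\Pi)\le d$, and $V(\pi)=0$ for all $\pi\in\Pi$, that has the following property. For every deterministic simulative model and every $m$, there is a random integer $N\le\min\{m,k\}$ with*

$$\mathbf EN\ge k(1-e^{-m/k})$$

*such that, almost surely, for every $T$ some $\pi\in\Pi$ has $F_\pi(\omega_i)=1$ on at least $N$ scenarios. Hence, for every $T$,*

$$\mathbf E\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\ge\frac{d(\tau-1)}m\,(1-e^{-m/k}).$$

*If $m\le k/2$, then $\sup_\pi|\tilde V(\pi)-V(\pi)|=1$ with probability at least $1/2$.*

Thus the worst-case error of PEGASUS in the limit $T\to\infty$ is $(1+o(1))\,d\tau/m$ as $\tau$ and $m/(d\tau)$ grow. The counterexample in [10, Theorem 2] uses infinitely many actions and disappears when $g$ is changed. This one uses two actions, and no choice of $g$ removes it. It also affects the policy that the search returns.

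**Corollary 3** *Let $d,\tau,k$ be as in Theorem 2, and let $0<\epsilon<1$. There is a $\tau$-mixing POMDP with two actions, $\mathrm{VC}(\Pi)\le d$ and $\max_\pi V(\pi)=\epsilon$ for which the following hold, for every deterministic simulative model and every $T>\tau$.*

1. *If $\epsilon\le1/4$ and $m\le k/(4\epsilon)$, then with probability at least $1/2$ every maximizer of $\hat V$ has value $0$.*
2. *If $m\le k/2$, then with probability at least $1/2$ every maximizer of $\tilde V$ has value $0$.*

The construction, given in Appendix A, reads the digits of a threshold by binary search. This device is standard in online learning [8], and Joshi et al. [5] prove a related lower bound showing that the VC dimension of an iterated class can grow linearly with the number of steps. We add a random parity test that stops every fixed policy quickly, but that a policy chosen in hindsight can pass on $\tau-1$ scenarios at once.

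### 4.3 Uniform convergence in the case of finite scenario length

Let $W(d,\tau,m,T)$ be the supremum of $\mathbf E\sup_\pi|\hat V(\pi)-V(\pi)|$ over all $\tau$-mixing two-action POMDPs and classes with $\mathrm{VC}(\Pi)\le d$, and over all deterministic simulative models.

**Theorem 4** *For all $d,m,T\ge1$ and $\tau\ge2$, with $K=\lceil T/\tau\rceil$,*

$$W(d,\tau,m,T)=\Theta\left(\min\left\{1,\ \frac{d\tau}m+\frac\tau T+\sqrt{\frac{d\tau\log(2K)}{mK}}\right\}\right), \tag{4}$$

*where the implied constants are absolute.*

For small $\epsilon$, expected error $\epsilon$ is therefore attained with $m=O(d\tau/\epsilon)$ and $T=O((\tau/\epsilon)\log(1/\epsilon))$. No value of $T$ permits $m$ of smaller order. The lower bounds for the first two terms of (4) hold for every model of one POMDP. The lower bound for the third term uses a particular model. The proof is in Appendices B and C.

For the median, the number of scenarios need not depend on the accuracy at all.

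**Theorem 5** *Under the conditions of Theorem 1, let $m\ge24d\tau$ and $T\geq 1$. With probability at least $1-3e^{-m/3}$,*

$$|\tilde V(\pi)-V(\pi)|\le C\sqrt{\log(2K)/K}\quad\text{for all }\pi\in\Pi.$$

So $24d\tau$ scenarios of length $O((\tau/\epsilon^2)\log(1/\epsilon))$ suffice for a maximizer of $\tilde V$ to be $\epsilon$-optimal in $\Pi$ with this probability. By Corollary 3, the number of scenarios is optimal for $\tilde V$ up to a constant.

**Remark.** The upper bound also improves the discounted guarantee of [10, Theorem 1] for $\tau$-mixing problems. The normalized return $(1-\gamma)\sum_t\gamma^tR(s_t)$ is a mixture of the $T$-step averages, with weights $(1-\gamma)^2T\gamma^{T-1}$. Apply Equation (7) of Appendix B to each average and use Jensen's inequality. With $\beta=\tau(1-\gamma)$, the expected uniform error of the normalized, untruncated estimates is at most

$$C\left(\frac{d\tau}m+\sqrt{\frac{d\tau\beta\log(2+2/\beta)}m}\right).$$

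This tends to $Cd\tau/m$ as $\gamma\to1$.

### 4.4 When one scenario is enough

Theorem 2 uses thresholds of unbounded precision. Something of this kind is necessary.

**Definition (Littlestone, 1988).** Let $\Pi$ be a class of maps from a set $X$ of observations to $\{0,1\}$. Its **Littlestone dimension** is the supremum of the integers $n$ for which there are points $o(w)\in X$, indexed by the binary strings $w$ of length less than $n$, with the following property. For every $a\in\{0,1\}^n$, some $\pi\in\Pi$ has $\pi(o(a_1\cdots a_t))=a_{t+1}$ for all $0\le t<n$.

**Theorem 6** *Fix such a class $\Pi$, and fix $\tau\ge2$ and $m\ge1$. Consider the supremum of $\mathbf E\sup_\pi|\hat V(\pi)-V(\pi)|$ over $\tau$-mixing POMDPs with observations in $X$ and over their deterministic simulative models. If $\Pi$ has finite Littlestone dimension, this supremum tends to $0$ as $T\to\infty$. Otherwise it is at least $\min\{1,(\tau-1)/m\}$ for every $T$.*

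The proof is in Appendix D.

## 5 Conclusions

We have determined how far scenario length can substitute for the number of scenarios in two-action, uniformly mixing problems. Long scenarios reduce the worst-case number that PEGASUS needs to $\Theta(d\tau/\epsilon)$, and no further. The obstruction is a set of about $d\tau$ scenarios that a policy can overfit for as long as they run, and a median over $\Theta(d\tau)$ scenarios overcomes it. Our upper bounds rely on nearby policies following exactly the same trajectory, so they do not cover continuous actions.

## Appendix A: Proofs of Theorem 2 and Corollary 3

**Proof (of Theorem 2).** We first define the policies. An observation is a pair $(j,w)$, where $j\in\{1,\dots,d\}$ and $w$ is a finite binary string. Let $z(w)$ be the number with binary expansion $0.w1$. For each vector $\theta\in[0,1)^d$ of dyadic rationals, let

$$\pi_\theta(j,w)=\mathbf 1\{\theta_j\ge z(w)\}.$$

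Two observations with the same $j$ cannot be shattered, so the VC dimension is at most $d$. We use binary expansions that end in zeros. If $w$ is a prefix of the expansion of $\theta_j$, then $\pi_\theta(j,w)$ is the next digit.

The POMDP has an absorbing state $\bot$ with reward $0$, at which all policies take action $0$. Its other states are triples $(j,w,b)$ with $b\in\mathbb F_2^\tau$. Such a state has reward $1$ and observation $(j,w)$. Initially $w$ is empty, and $j$ and $b$ are independent and uniform. Taking action $a$ in $(j,w,b)$ has the following effect.

- If the length of $wa$ is not a multiple of $\tau$, the next state is $(j,wa,b)$.
- Otherwise a *test* takes place. Let $u\in\mathbb F_2^\tau$ be the last $\tau$ digits of $wa$. If $u\ne0$ and $\langle u,b\rangle=0$, the next state is $(j,wa,b')$ with $b'$ uniform. If not, the next state is $\bot$.

To verify mixing, fix a policy and any starting state. The actions do not depend on $b$, so the successive vectors $u$ are determined in advance. Every test after the first uses a fresh $b$, and is passed with conditional probability at most $1/2$. Surviving $t$ steps requires passing at least $\lfloor t/\tau\rfloor$ tests. Hence

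$$\Pr[s_t\ne\bot]\le2^{1-\lfloor t/\tau\rfloor}\le4\cdot2^{-t/\tau}.$$

This gives (1), and shows that $V\equiv0$.

Now let $g$ be any model. There are countably many state-action pairs, so almost surely all the values $g(s,a,p_t)$ in all the scenarios lie in the supports of the corresponding $P_{sa}$. Let $m_j$ be the number of scenarios that start with index $j$. Select $\min\{m_j,\tau-1\}$ of them, and put $N=\sum_j\min\{m_j,\tau-1\}$.

We choose the digits of $\theta_j$ in blocks of $\tau$. Suppose that the first $\ell\tau$ digits form a string $w$, and that the selected scenarios are in states $(j,w,b_i)$ at time $\ell\tau$. The vectors $b_i$ do not depend on later digits, since $g$ has seen only the actions taken so far. There are at most $\tau-1$ of these vectors, so some nonzero $u\in\mathbb F_2^\tau$ is orthogonal to all of them. Take $u$ as the next block. Then every selected scenario passes its next test. After choosing $K$ blocks for each $j$, we have a policy with $F_\pi=1$ on all $N$ selected scenarios.

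To bound $\mathbf EN$, give each scenario an independent uniform label in $\{1,\dots,\tau-1\}$. Together with $j$, this places it in one of $k$ equally likely bins. The number of occupied bins is at most $N$, so

$$\mathbf EN\ge k\left(1-(1-1/k)^m\right)\ge k(1-e^{-m/k}).$$

If $m\le k/2$, this is at least $2(1-e^{-1/2})m>3m/4$. Markov's inequality applied to $m-N$ then gives $\Pr[N>m/2]\ge1/2$. On that event the policy constructed above has $\tilde V=1$. □

**Proof (of Corollary 3).** Add a state $\top$ with reward $\epsilon$. At both $\bot$ and $\top$, let action $0$ lead to $\bot$ and action $1$ lead to $\top$. The policies $\pi_\theta$ take action $0$ at these two states. Add one policy $\pi^*$ that takes action $1$ there and action $0$ elsewhere.

A shattered set containing $\bot$ or $\top$ has size one. On the other states $\pi^*$ agrees with the policy $\theta=0$. So the VC dimension is still at most $d$. The policy $\pi^*$ reaches $\top$ from any state within $2\tau+1$ steps, and (1) is trivial for $t\le2\tau$, so (1) still holds. We have $V(\pi^*)=\epsilon$ and $V(\pi_\theta)=0$.

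Every policy earns $1$ on each of the first $\tau$ steps. For the $\theta$ constructed above,

$$\hat V(\pi_\theta)\ge\frac{\tau+(N/m)(T-\tau)}T,\qquad\text{while}\qquad F_{\pi^*}\le\frac{\tau+\epsilon(T-\tau)}T<1.$$

Let $M=\min\{m,k\}$. Since $N\le M$ and $\mathbf EN\ge(1-1/e)M$, we have $\Pr[N>M/4]\ge1/2$. In part 1, $M/4\ge\epsilon m$, so on this event $\pi^*$ does not maximize $\hat V$. In part 2, with probability at least $1/2$ we have $\tilde V(\pi_\theta)=1>\tilde V(\pi^*)$. □

## Appendix B: Proofs of the upper bounds

We use the following standard results.

- **Sauer's lemma.** A class of VC dimension at most $d$ has at most $(en/d)^d$ distinct restrictions to $n\ge d$ points.
- **Haussler's bound** [4]. For every probability measure $\nu$ and $0<u\le1$, such a class has a $u$-cover, consisting of its own members, in the pseudo-metric $\nu(\pi\ne\pi')$. Its size is at most $e(d+1)(2e/u)^d\le(4e^2/u)^d$.
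- **Maximal inequalities** [3, Chapter 2]. If $Z_1,\dots,Z_n$ satisfy $\mathbf Ee^{\lambda Z_j}\le e^{\lambda^2v/2}$ for all real $\lambda$, then $\mathbf E\max_j|Z_j|\le\sqrt{2v\log(2n)}$. Also, consider $n$ functions with absolute value at most $1$ and second moment at most $v$. By Bernstein's inequality, the largest deviation of their $m$-sample means from their true means has expectation at most $C(\sqrt{v\log(2n)/m}+\log(2n)/m)$.

Our first lemma is also of a standard type (see [11]).

**Lemma 7** *For every $\pi\in\Pi$ and real $\lambda$, $\mathbf Ee^{\lambda(F_\pi-V_T(\pi))}\le e^{25\lambda^2/(2K)}$. Hence $\Pr[|F_\pi-V_T(\pi)|>y]\le2e^{-Ky^2/50}$ for all $y>0$.*

**Proof.** If $T<\tau$, then $K=1$ and Hoeffding's lemma suffices. Otherwise, divide time into $K$ blocks of length at most $\tau$, and consider the Doob martingale of $TF_\pi$ that reveals one block at a time. The reward in a block lies in $[0,\tau]$. By (2), the expected total reward after the block varies by at most $4\tau$ with the block's last state. So, given the past, each increment lies in an interval of length $5\tau$. Hoeffding's lemma gives the bound $\exp(25K\tau^2\lambda^2/(8T^2))$, and $\tau/T\le2/K$. □

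**Lemma 8** *For $0<\eta\le1$, there is an $\eta$-cover $\Pi_\eta\subseteq\Pi$ in the pseudo-metric $\rho$ with $|\Pi_\eta|\le(44K/\eta)^{d(\tau+1)}$.*

**Proof.** Two policies visit the same states until they first take different actions. So $\pi$ and $\pi'$ split exactly when they disagree at one of the first $T$ states on the trajectory of $\pi$.

Let $n=\lceil\tau\log_2(8K/\eta)\rceil$. Let $q$ be the probability that they disagree at some time before $n+\tau$ on the trajectory of $\pi$. For $t\ge n$, the laws of $s_t$ and $s_n$ under $\pi$ are within $4\cdot2^{-n/\tau}\le\eta/(2K)$ in total variation. By the Markov property, the probability of a disagreement during $[t,t+\tau)$ exceeds that for $[n,n+\tau)$ by at most this amount. It is therefore at most $q+\eta/(2K)$. The interval $[0,T)$ is covered by $[0,n+\tau)$ and at most $K-1$ such windows. Thus

$$\rho(\pi,\pi')\le Kq+\eta/2.$$

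Define a measure $\nu$ on $S$ as follows. Pick an action string uniformly among those of length less than $n+\tau$, execute it on a random scenario, and output the state reached. There are fewer than $2^{n+\tau}$ strings, and each state that $\pi$ visits before time $n+\tau$ is reached by one of them. Hence $q\le2^{n+\tau}\nu(\pi\ne\pi')$.

It therefore suffices to cover $\Pi$ under $\nu$ at scale $u=\eta/(2K\,2^{n+\tau})$. Since $2^{n+\tau}\le2(16K/\eta)^\tau$, we have $4/u\le(16K/\eta)^{\tau+1}$. Haussler's bound gives a cover of size at most

$$\left(e^2(16K/\eta)^{\tau+1}\right)^d\le(44K/\eta)^{d(\tau+1)}.\qquad\square$$

For each $\eta$, fix such a cover, and assign to each $\pi$ a **representative** in $\Pi_\eta$ at distance at most $\eta$. These choices do not depend on the sampled scenarios. The next proof uses double sampling with a large second sample, as in [7].

**Lemma 9** *Let $1/\eta$ and $r$ be positive integers with $d\le r\le m$. The probability that some policy splits from its representative on at least $r$ of the $m$ scenarios is at most*

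$$2\left(\frac{44K}\eta\right)^{d(\tau+1)}\left(\frac{erT}{d\eta}\right)^d\left(\frac{3e\eta m}r\right)^r. \tag{5}$$

*If $r\ge6d\tau$, then (5) is at most*

$$2\left(3000K\eta\,m^2/r^2\right)^{r/2}. \tag{6}$$

**Proof.** Fix $\pi_0\in\Pi_\eta$, and consider only the policies that it represents. For such a $\pi$, let $E_\pi$ be the set of scenarios on which $\pi$ splits from $\pi_0$. Then $\Pr[E_\pi]\le\eta$.

Draw $n=r/\eta$ independent scenarios. Let $G$ be the event that some $E_\pi$ contains the first $r$ of them. Let $G'$ be the event that some $E_\pi$ contains the first $r$ and contains at most $3r$ of the $n$. Condition on the first $r$ scenarios, and on $G$ choose a witness $\pi$. The expected number of remaining scenarios in $E_\pi$ is at most $r$. By Markov's inequality, $\Pr[G']\ge\Pr[G]/2$.

Which of the $n$ scenarios lie in $E_\pi$ is determined by the values of $\pi$ on the at most $nT$ states visited by $\pi_0$. By Sauer's lemma, at most $(enT/d)^d$ subsets arise. Now permute the scenarios at random. A given subset of size at most $3r$ contains the first $r$ with probability at most $(3r/n)^r=(3\eta)^r$. Therefore

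$$\Pr[G]\le2\left(\frac{erT}{d\eta}\right)^d(3\eta)^r.$$

A union bound over $\pi_0$, and over the at most $(em/r)^r$ sets of $r$ sampled scenarios, proves (5).

For (6), put $y=r/(6d)\ge\tau$. Then $erT/d\le6ey^2K\le44^yK$, so $(erT/(d\eta))^d\le(44K/\eta)^{r/6}$. Also $d(\tau+1)\le r/3$. Hence (5) is at most $2(44K/\eta)^{r/2}(3e\eta m/r)^r$, and $44\cdot9e^2<3000$. □

**Proof (of Theorem 1).** Let $r=d(\tau+2)+1$. If $m<r$, there is nothing to prove. Otherwise take $\eta=T^{-r-1}$. Since $K\le T$, the bound (5) is at most $C'T^{r-1}\eta=C'/T^2$, where $C'$ depends only on $d,\tau,m$. By the Borel–Cantelli lemma, almost surely, for all large $T$ no policy splits from its representative on more than $r-1$ scenarios.

The cover has at most $(44T^{r+2})^{d(\tau+1)}$ members. By Lemma 7 and Borel–Cantelli again, almost surely, for all large $T$ we have

$$|F_{\pi_0}(\omega_i)-V_T(\pi_0)|\le C_{d,\tau}\sqrt{(\log T)/T}\quad\text{for all }\pi_0\in\Pi_\eta\text{ and all }i.$$

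If $\pi_0$ represents $\pi$, then $|V_T(\pi)-V_T(\pi_0)|\le\eta$, and $F_\pi=F_{\pi_0}$ on every scenario on which they do not split. Together with (3), this proves the first claim after enlarging $C_{d,\tau}$. The other claims follow because $F_\pi\in[0,1]$, and because an interval containing more than half of a sample contains its median. □

**Proof (of Theorem 5).** Take $r=\lceil m/4\rceil\ge6d\tau$ and $\eta=1/(10^6K)$. Then (6) is at most $2(0.048)^{m/8}\le2e^{-m/3}$.

Let $y=\sqrt{50\log(2/\eta)/K}$. Call a scenario *bad* for $\pi_0$ if $|F_{\pi_0}-V_T(\pi_0)|>y$. By Lemma 7 this has probability at most $\eta$. The probability that some $\pi_0\in\Pi_\eta$ has at least $r$ bad scenarios is at most $|\Pi_\eta|(e\eta m/r)^r$, which is at most half of (5).

So, with probability at least $1-3e^{-m/3}$, each $\pi$ satisfies $|F_\pi(\omega_i)-V(\pi)|\le y+\eta+4\tau/T$ on all but at most $2(r-1)<m/2$ scenarios. This proves the theorem for $T\ge\tau$. For $T<\tau$ it is trivial. □

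**Proof (of the upper bound in Theorem 4).** Put $x=d\tau/m$. By (3), it suffices to show that

$$\mathbf E\sup_\pi|\hat V(\pi)-V_T(\pi)|\le C\left(x+\sqrt{x\log(2K)/K}\right). \tag{7}$$

We may assume $x\le1/6$. Write $Z(\pi)=\hat V(\pi)-V_T(\pi)$. Let $J=\lceil\log_2(84K/x^3)\rceil$. Let $I=J$ if $x\ge K^{-2}$, and $I=\lceil\log_2K\rceil$ otherwise. In both cases $I\le J$ and $I\le C\log(2K)$.

Given $\pi$, let $\pi_J$ be its representative at scale $2^{-J}$. For $j=J,\dots,I+1$, let $\pi_{j-1}$ be the representative of $\pi_j$ at scale $2^{-(j-1)}$. We bound the three parts of

$$Z(\pi)=[Z(\pi)-Z(\pi_J)]+Z(\pi_I)+\sum_{j=I+1}^J[Z(\pi_j)-Z(\pi_{j-1})].$$

**Part I: The finest scale.** Apply (6) with $r=6d\tau$ and $\eta=2^{-J}$. The resulting probability is at most $2(84K\eta/x^2)^{3d\tau}\le2x$. Outside that event, $|\hat V(\pi)-\hat V(\pi_J)|\le r/m=6x$ for all $\pi$. Also $|V_T(\pi)-V_T(\pi_J)|\le\eta\le x$. Hence $\mathbf E\sup_\pi|Z(\pi)-Z(\pi_J)|\le9x$.

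**Part II: The coarsest scale.** By Lemma 8, $\log(2|\Pi_{2^{-I}}|)\le Cd\tau\log(2K)$. By Lemma 7, the first maximal inequality applies with $v=25/(mK)$. Hence $\mathbf E\sup_\pi|Z(\pi_I)|\le C\sqrt{x\log(2K)/K}$.

**Part III: The intermediate scales.** These occur only if $x<K^{-2}$. At level $j>I$ there are at most $|\Pi_{2^{-j}}|$ functions $F_{\pi_j}-F_{\pi_{j-1}}$, and $\log(2|\Pi_{2^{-j}}|)\le Cd\tau j$. Each function has absolute value at most $1$ and is nonzero with probability at most $2^{1-j}$. By the second maximal inequality, the total contribution is at most

$$C\sum_{j=I+1}^J\left(\sqrt{xj2^{-j}}+xj\right)\le C\sqrt{x\log(2K)/K}+CxJ^2.$$

Since $x<K^{-2}$, we have $J\le C\log(1/x)$, and so $xJ^2\le Cx^{3/4}\le C\sqrt{x/K}$. This proves (7). □

## Appendix C: Proof of the lower bound in Theorem 4

Again put $x=d\tau/m$. Theorem 2 gives $W\ge c\min\{1,x\}$. In the same POMDP every policy earns $1$ for the first $\tau$ steps while $V\equiv0$, so $W\ge\min\{1,\tau/T\}$. These two bounds prove (4) if $K<64$ or if $x>\log(2K)/K$. We therefore assume $K\ge64$ and $x\le\log(2K)/K$, and show that $W\ge c\sqrt{x\log(2K)/K}$.

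Let $n=\lfloor(\tau/4)\log_2K\rfloor$. Our assumptions give $n\ge(\tau/8)\log_2K$ and $m\ge d\tau K/\log(2K)\ge dn$.

**Part I: The POMDP and its model.** We use the policies $\pi_\theta$ of Appendix A. A state is $(j,i,w,b)$, where $1\le j\le d$, $1\le i\le n$, $w$ is a binary string of length at most $n$, and $b\in\{0,1\}$. The observation is $(j,w)$ and the reward is $b$. We call $(j,i)$ the *label*.

At each step, with probability $1/\tau$, the process *restarts*: $w$ becomes empty, and $j,i,b$ are drawn independently and uniformly. Otherwise the action is appended to $w$ if $|w|<n$, and nothing else changes. The initial distribution is the restart distribution. Coupling the restarts bounds the left side of (1) by $(1-1/\tau)^t\le2^{-t/\tau}$. Every policy has $V=1/2$.

The model $g$ decodes from $p$ three independent variables: a restart indicator, a new label, and a fair bit $\xi$. On a restart it sets the new reward bit to

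$$b'=\begin{cases}\xi\oplus w_i&\text{if }|w|=n,\\ \xi\oplus b&\text{otherwise,}\end{cases}$$

where $i,w,b$ belong to the old state. Since $\xi$ is fair, this is a correct model.

**Part II: The estimate as a signed sum.** The restarts cut each scenario into *segments*. The segments and their labels do not depend on the policy. Call a segment *long* if it contains at least $n+1$ states. At the end of a long segment with label $\ell=(j,i)$, the bit $w_i$ is the $i$-th digit of $\theta_j$, which we denote by $\theta_\ell$. The *source* of a segment is the label of the last long segment before it, if there is one.

Let $e_\sigma$ be the reward bit of segment $\sigma$ under $\theta=0$. Given all segments and labels, the $e_\sigma$ are independent fair bits, because each restart uses a fresh $\xi$. Under a general $\theta$, the reward bit is $e_\sigma\oplus\theta_\ell$ if $\sigma$ has source $\ell$. It is $e_\sigma$ if $\sigma$ has no source.

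Let $L_\sigma$ be the number of times $t<T$ in segment $\sigma$, and define

$$Y_\ell=\sum_{\sigma\text{ with source }\ell}L_\sigma(2e_\sigma-1),$$

where the sum runs over all $m$ scenarios. Let $Y_0$ be the same sum over segments with no source. Then

$$2mT\left(\hat V(\pi_\theta)-\tfrac12\right)=Y_0+\sum_\ell(-1)^{\theta_\ell}Y_\ell.$$

The $dn$ digits $\theta_\ell$ can be chosen freely, $\mathbf EY_0=0$, and the labels are symmetric. So for any fixed $\ell$,

$$W\ge\frac{dn}{2mT}\,\mathbf E|Y_\ell|. \tag{8}$$

**Part III: Moments.** Consider one scenario, and let $X_\ell$ be its contribution to $Y_\ell$. Let $Q=\sum_\sigma L_\sigma^2$, and let $Q'$ be the same sum over segments that have a source. Write $L(t)$ for the value of $L_\sigma$ on the segment containing $t$, so that $Q=\sum_{t<T}L(t)$.

Each $L(t)$ is stochastically dominated by a sum of two geometric variables of mean $\tau$, so $\mathbf EL(t)^2\le8\tau^2$. By Minkowski's inequality, $\mathbf EQ^2\le8T^2\tau^2$.

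A segment is long with probability $(1-1/\tau)^n\ge4^{-n/\tau}\ge K^{-1/2}$. Let $U$ be the time at which the segment following the first long one begins. Wald's identity gives $\mathbf EU\le\tau\sqrt K$, so $\Pr[U>T/2]\le4/\sqrt K\le1/2$.

There are at least $T/4$ integers $t\in[T/2,T-\tau]$. For each of them, with probability at least $1/4$, independently of the event $U\le T/2$, none of the next $\tau-1$ transitions is a restart. When both events occur, the segment containing $t$ has a source and $L(t)\ge\tau$. Hence $\mathbf EQ'\ge T\tau/32$.

The fourth moment of a sum with independent fair signs is at most three times its squared variance. Using this and the symmetry of the labels, we get

$$\mathbf EX_\ell^2=\frac{\mathbf EQ'}{dn}\ge\frac{T\tau}{32dn},\qquad\mathbf EX_\ell^4\le\frac{3\,\mathbf EQ^2}{dn}\le\frac{24T^2\tau^2}{dn}.$$

Now $Y_\ell$ is a sum of $m\ge dn$ independent copies of the symmetric variable $X_\ell$. Therefore $v=\mathbf EY_\ell^2\ge mT\tau/(32dn)$, and $\mathbf EY_\ell^4\le m\mathbf EX_\ell^4+3v^2\le Cv^2$. By Hölder's inequality,

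$$\mathbf E|Y_\ell|\ge\frac{v^{3/2}}{(\mathbf EY_\ell^4)^{1/2}}\ge c\sqrt v.$$

Substituting into (8) gives

$$W\ge c\sqrt{\frac{dn\tau}{mT}}\ge c\sqrt{\frac{d\tau\log(2K)}{mK}}.\qquad\square$$

## Appendix D: Proof of Theorem 6

Suppose first that the Littlestone dimension is infinite. Take points $o(w)$ as in the definition, with $n=T$. Use the POMDP of Theorem 2 with $d=1$, but let the observation at $(1,w,b)$ be $o(w)$, and send the process to $\bot$ when $w$ reaches length $T$. The observation at the absorbing state $\bot$ is arbitrary. The proof of mixing is unchanged, and $V\equiv0$. The same choice of blocks gives an action string that keeps $\min\{m,\tau-1\}$ scenarios away from $\bot$ at all times $t<T$. By the choice of the points $o(w)$, some $\pi\in\Pi$ plays this string.

Now suppose that the dimension is $L<\infty$. By the triangle inequality it suffices to treat $m=1$. We combine the experts of [2] with sequential symmetrization as in [12]. Littlestone [8] gives a deterministic online predictor that makes at most $L$ mistakes on any sequence labeled by a member of $\Pi$. By updating it only on its mistakes, we may assume that its hypothesis changes only after a mistake.

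Divide the scenario into $B=\lfloor T/n\rfloor$ blocks of $n$ steps, with fewer than $n$ steps left over. Before each real block, run a *ghost* block of $n$ steps from the same state. The ghost blocks use fresh random numbers, which are shared by all policies. Let $\Delta(\pi)$ be the total real reward minus the total ghost reward in these blocks. By (3), given the real scenario, each ghost block has expected reward within $4\tau$ of $nV(\pi)$. Jensen's inequality gives

$$T\,\mathbf E\sup_\pi|\hat V(\pi)-V(\pi)|\le\mathbf E\sup_\pi|\Delta(\pi)|+4\tau B+n.$$

List the at most $2T$ ghost and real steps in the order in which they are run. For each set $M$ of at most $L$ positions in this list, define a strategy as follows. It takes the action recommended by the predictor, except at positions in $M$, where it takes the other action and updates the predictor as after a mistake. If the updates become inconsistent with $\Pi$, it uses an arbitrary fixed hypothesis. There are at most $(2T+1)^L$ such strategies. For every outcome of the random numbers, the run of each $\pi\in\Pi$ coincides with the run of one of them.

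Fix $M$. At most $L$ pairs of ghost and real blocks contain a position of $M$. In every other pair, both blocks start from the same state and use the same hypothesis, so they are independent and identically distributed given the past. Their reward difference is thus a martingale difference of absolute value at most $n$. By Hoeffding's lemma and the first maximal inequality,

$$\mathbf E\sup_\pi|\Delta(\pi)|\le Ln+n\sqrt{2B\log\left(2(2T+1)^L\right)}.$$

Taking $n=\lceil T^{1/3}\rceil$ gives a bound on the error that depends only on $L$, $\tau$ and $T$, and that tends to zero as $T\to\infty$. □
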